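# When Do Eigenvector Encodings Transfer? A Theory Beyond the Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer bounds for graph models with eigenvector positional encodings (PEs) divide by an eigengap. They are void once the encoding has more coordinates than the domain has eigenvalues, which is hard to avoid when one PE dimension serves many domains. We determine what happens in that regime. For unweighted graphs sampled from a piecewise Lipschitz graphon, at any average degree from polylogarithmic to linear, we prove that each leading eigenvector is distributed as a latent signal plus an explicit Gaussian wave. Each coordinate has a sharp critical graph size, below which it is a pure wave. The variance profile of this wave depends on the domain but not on the graph size. This gives a transfer bound in which unresolved coordinates need no eigengap and no sign alignment. For dense graphs, the outputs of Lipschitz backbones converge in law for every PE dimension, with no assumption on the spectrum.

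## 1 Introduction

A graph foundation model applies one tokenization and one backbone to graphs of many sizes and origins. A standard tokenization gives each node its entries in $k$ extreme eigenvectors. Zhu et al. (2026) bound the resulting output shift by
$$L_\theta\,C_{\rm PE}\,(\varepsilon_1+\varepsilon_{\rm gra}+\varepsilon_2).$$
Here $\varepsilon_1,\varepsilon_2$ are sampling errors, $\varepsilon_{\rm gra}$ compares the two graphons, and $C_{\rm PE}$ is of order $\sqrt k$ divided by the smallest of $k$ eigengaps.

However, $k$ is chosen before the domain is known, and $C_{\rm PE}$ is infinite on any domain of rank below $k$. The default experiments of Zhu et al. already use $k=32$ on graphons of rank at most nine. A better perturbation bound cannot repair this, because the surplus eigenvectors approximate no eigenfunction. It has therefore been unclear whether such models transfer even between two sizes of the same domain.

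A pooled backbone reads only the distribution of its tokens. We show that this distribution can be stable when the eigenvectors are not, and we compute it.

**Our contributions.** (i) We prove a joint signal-plus-Gaussian law for the extreme eigenvectors of inhomogeneous random graphs. It allows infinite rank, polylogarithmic degree and growing $k$, and is uniform over the graphon class. (ii) We find the graph size at which each coordinate starts to carry signal. (iii) We derive a cross-domain bound that needs eigengaps only for resolved coordinates, and a size-transfer theorem for dense graphs that needs none.

## 2 Related Work

**Graph Generalization Theory.** Graphon transferability of message passing was developed by Ruiz et al. (2020) and Maskey et al. (2023). The guarantees for eigenvector inputs in Zhu et al. (2026) and Porras-Valenzuela et al. (2026) compare each sign-aligned eigenvector with a limiting eigenfunction. We treat the coordinates for which no such comparison holds.

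**Graph Positional Encodings.** Lim et al. (2023) and Huang et al. (2024) obtain invariance or stability by changing the encoding. We leave it unchanged. The closest work on surplus coordinates is by Taing and Levin (2026). They prove delocalization for low-rank models with equal noise variances and conjecture it for unequal variances. They bound the largest entry, whereas we identify the distribution of the entries.

**Comparison to Random Matrix Theory.** Eigenvectors are known to be Gaussian for generalized Wigner matrices (Bourgade and Yau, 2017; Benigni and Lopatto, 2026) and at the edge of Erdős–Rényi graphs of polynomial degree (He et al., 2025). Backhausz and Szegedy (2019) and Dembo and McKenzie (2026) study Gaussian waves on bounded-degree graphs. We know of no earlier joint law for the trailing eigenvectors of a general graphon model.

We build on the Dyson equation and local-law method of Ajanki et al. (2017a,b). Our critical sizes are a form of the transition of Baik et al. (2005), and our formula has the shape predicted by the cavity method. The new step is to delete a random set of nodes that is too small to disturb the resolvent, yet larger than the number of eigenvectors the resolvent sees. Such a set exists because the spectral density vanishes at the edge.

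## 3 Preliminaries

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle g\rangle=\int_0^1g$. A kernel and its integral operator share a symbol. A function $g$ acts on $\mathbb R^n$ as $\mathrm{diag}(g(u_i))$. The vector $Z$ is standard Gaussian.

**Assumption 3.1.** The graphon satisfies $\kappa\le W\le1-\kappa$. The interval $[0,1]$ is divided into intervals of length at least $\kappa$, called pieces, and $W$ is $L$-Lipschitz on each product of two pieces.

**Sampling Model.** Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$. Join $i\ne j$ independently with probability $pW(u_i,u_j)$, where $0<p\le1$. Let $A$ be the adjacency matrix, and set
$$d=np,\qquad S=W(1-pW)\in[\kappa^2,1].$$
Throughout, $k\log n\le d^{c_0}$ for a small absolute constant $c_0$. We fix an arbitrary constant $K$, large in terms of $\kappa,L$. Implicit constants depend only on $\kappa,L,K$, and $n$ is large in terms of them.

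**Set Backbone.** Given tokens $t_i\in\mathbb R^k$, the model outputs $\mathcal F(G)=\rho\big(\frac1n\sum_i\psi(t_i)\big)$. The encoder $\psi$ may have any width, and $L_\theta=\mathrm{Lip}(\rho)\,\mathrm{Lip}(\psi)$.

### 3.2 Positional Embedding on Graph(on)

**Definition 3.2 (Eig-PE and its signal).** Let $v_1,\dots,v_k$ be orthogonal eigenvectors of $A/\sqrt d$, with eigenvalues $E_a$ and $|v_a|^2=n$. The tokens are $t_i=(v_1(i),\dots,v_k(i))$. Cut each piece into *cells* of length between $h$ and $2h$, where $h=d^{-0.6}$. Let $\Pi$ average a vector over the nodes of each cell. The *signal* is $s_a=\Pi v_a$, and $s(i)=(s_1(i),\dots,s_k(i))$.

By default we use the $k$ largest eigenvalues. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $W$, padded with zeros, and let $\phi_a$ be their eigenfunctions. For the $k$ smallest eigenvalues, replace $A,W$ by $-A,-W$ and keep $S$. The proofs are the same.

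By Ajanki et al. (2017a, Proposition 2.1, Theorem 2.6, Corollary 2.7), the equation $-1/m=z+Sm$ has a unique solution with $\operatorname{Im}m>0$ for $\operatorname{Im}z>0$. Its components are Stieltjes transforms of probability densities with a common support in $[-2,2]$, and it extends continuously to real $z$ in the supremum norm. Let $E_+$ be the right end of the support. For $E\ge E_+$, the positive function $\mu_E=-m(E)$ solves
$$1/\mu_E=E-S\mu_E. \tag{1}$$
Write $\mu_+=\mu_{E_+}$. For other $E\neq0$, put $\mu_E=\operatorname{sign}(E)\,\mu_{\max(|E|,E_+)}$.

**Definition 3.3 (Wave profile and critical sizes).** The *wave profile* is the positive function $\sigma$ with
$$\sigma^2=\mu_+^2\,S\sigma^2,\qquad\langle\sigma^2\rangle=1.$$
It exists and is unique by Appendix A. Let $\theta_1\ge\theta_2\ge\cdots$ be the positive eigenvalues of $\mu_+^{1/2}W\mu_+^{1/2}$, padded with zeros. The *critical size* of coordinate $a$ is
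$$n_a^*=1/(p\,\theta_a^2)\in(0,\infty].$$

Both objects depend only on $(W,p)$, and $\theta_a\asymp\lambda_a$.

## 4 Theoretical Results

We first describe the tokens of one graph and then compare two graphs. The proofs are in Appendix C. We have not optimized the exponents.

### 4.1 Eigenvector Tokens are Signal Plus Gaussian Wave

For $x\in\mathbb C^n$, let $\mathcal S[x](u)=\frac1n\sum_jS(u,u_j)x_j$. With entrywise products, define the positive semidefinite matrix
$$\Gamma_{ab}(u)=\mu_{E_a}(u)\,\mu_{E_b}(u)\,\mathcal S[v_av_b](u).$$

**Theorem 4.1 (Wave law).** Let $\psi_1,\dots,\psi_n$ be 1-Lipschitz maps from $\mathbb R^k$ to a Euclidean space. They may depend on the latent positions. With probability at least $1-n^{-10}$, every choice of $k$ eigenvectors with $E_+-d^{-0.06}\le|E_a|\le K$ satisfies
$$\Big|\frac1n\sum_i\psi_i(t_i)-\frac1n\sum_i\mathbb E_Z\,\psi_i\big(s(i)+\Gamma(u_i)^{1/2}Z\big)\Big|\le d^{-1/500}. \tag{2}$$
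An eigenvector with $|E_a|>K$ satisfies $|v_a-s_a|\le C\sqrt n/|E_a|$, with $C$ independent of $K$.

### 4.2 Each Coordinate Has a Critical Size

**Theorem 4.2 (Critical sizes).** With probability at least $1-n^{-10}$, the top $k$ eigenvectors satisfy the following.

(a) For every $a\le k$,
$$c\Big(1-\frac{n_a^*}{n}\Big)_+-d^{-1/500}\ \le\ \frac{|s_a|^2}{n}\ \le\ C\Big(1-\frac{n_a^*}{n}\Big)_++d^{-1/500}.$$

(b) Suppose $r<k$ and $n\le n^*_{r+1}$. Let the $\psi_i$ be given as in Theorem 4.1, on $\mathbb R^{k-r}$. For all choices of signs and bases,
$$\Big|\frac1n\sum_i\psi_i\big(v_{r+1}(i),\dots,v_k(i)\big)-\frac1n\sum_i\mathbb E_Z\,\psi_i\big(\sigma(u_i)Z\big)\Big|\le d^{-1/500}.$$

If $W$ has only $r$ positive eigenvalues, then $n_{r+1}^*=\infty$, so (b) applies at all large sizes. The surplus coordinates act as independent random features whose variance $\sigma^2(u_i)$ still carries information about the domain.

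### 4.3 Model Transferability Beyond the Eigengap

The first ingredient is that the wave profile is stable, whatever the spectrum of $W$. Consider two domains $(W_1,p_1)$, $(W_2,p_2)$ and a measure-preserving bijection $\pi$. Put
$$\varepsilon_{\rm gra}=\|W_1^\pi-W_2\|,\qquad\varepsilon_{\rm var}=\|S_1^\pi-S_2\|.$$

**Lemma 4.3 (Profile stability).** We have $\|\sigma_1\circ\pi-\sigma_2\|_{L^2}\le C\varepsilon_{\rm var}$. Moreover,
$$\varepsilon_{\rm var}\le\min\big\{\varepsilon_{\rm gra}+p_1+p_2,\ \ C\varepsilon_{\rm gra}^{2/3}+|p_1-p_2|\big\}.$$

Let $G_j$ be sampled from $(W_j,p_j)$ with $n_j$ nodes, and let $d_j=n_jp_j$. Let $\varepsilon_j$ be the operator distance from $W_j$ to the step kernel of $A_j/p_j$, with nodes sorted by latent position. By (T5) below and the Dvoretzky–Kiefer–Wolfowitz inequality, $\varepsilon_j\lesssim d_j^{-1/2}+(\log n_j/n_j)^{1/4}$ with high probability. The last exponent is $1/2$ if there is only one piece.

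**Theorem 4.4 (Graph transferability).** Let $r<k$. Suppose that each domain has $n_j\le n_{r+1}^*(W_j,p_j)$, and $\lambda_a-\lambda_{a+1}\ge g>0$ for $a\le r$. Align the signs of the first $r$ eigenvectors through the graphon eigenfunctions, and leave the others arbitrary. With probability at least $1-O(n_1^{-10}+n_2^{-10})$,
$$|\mathcal F(G_1)-\mathcal F(G_2)|\le CL_\theta\Big[\underbrace{\frac{\sqrt r}{g}(\varepsilon_1+\varepsilon_{\rm gra}+\varepsilon_2)}_{\text{first }r\text{ coordinates}}+\underbrace{\sqrt k\,\varepsilon_{\rm var}+d_1^{-1/500}+d_2^{-1/500}}_{\text{all other coordinates}}\Big].$$

The first term is the bound of Zhu et al. with $r$ in place of $k$. The second involves no eigengap. Within one dense domain, the remaining gap assumption can be removed too.

**Theorem 4.5 (Size transfer for every PE dimension).** Fix $W$, $p$ and any $k$. Give the eigenvectors independent uniform signs. Let $r$ be the smaller of $k$ and the number of positive eigenvalues of $W$. As $n\to\infty$, the empirical measure of $(u_i,t_i)$ converges in distribution, in the 2-Wasserstein topology, to the law over $(u,Z)$ of
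$$\big(u,\ \tilde\phi_1(u),\dots,\tilde\phi_r(u),\ \sigma(u)Z_{r+1},\dots,\sigma(u)Z_k\big).$$
Here $(\tilde\phi_a)$ is a random eigenbasis of $W$, specified in Appendix C.5. Consequently the output of every Lipschitz set backbone converges in distribution. So does the mean-pooled output of every message-passing backbone satisfying Assumption B.3 of Zhu et al.

## 5 Worked Examples

These examples are calculations from the theorems. We ran no experiments.

### 5.1 Size Generalization

Let $p=1$ and $W=\frac12+2\lambda\cos(2\pi u)\cos(2\pi u')$ with $\lambda\downarrow0$. Then $\sigma\to1$ and $n_2^*\asymp\lambda^{-2}$. Consider the model that averages $|v_2(i)|$. For large $n\le n_2^*$, its output is close to $\sqrt{2/\pi}\approx0.80$. For $n/\log n\gg n_2^*$, it is close to $\langle|\phi_2|\rangle=2\sqrt2/\pi\approx0.90$. The model transfers within each range but not between them. Hence the size condition in Theorem 4.4 cannot be dropped, and adding larger training graphs can change what a coordinate means.

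### 5.2 Density Generalization

Take two equal blocks with $W_{11}=\frac14$, $W_{12}=\frac12$ and $W_{22}=\frac34$. This graphon has one positive eigenvalue. For $p=1$ we have $S_{11}=S_{22}$, so $\sigma\equiv1$.

For $p<1$, the row averages of $S$ satisfy $D_1<D_2$. If $\sigma\equiv1$, then $\mu_+=D_j^{-1/2}$ on block $j$. Subtracting the two equations (1) would give
$$0=2\big(\sqrt{D_2}-\sqrt{D_1}\big)+S_{12}\big(D_1^{-1/2}-D_2^{-1/2}\big)>0.$$
So $\sigma$ is not constant, and the model of §5.1 converges to $\langle\sigma\rangle\sqrt{2/\pi}<\sqrt{2/\pi}$. Thinning edges shifts the output although $\varepsilon_{\rm gra}=0$. The term $\varepsilon_{\rm var}$ is therefore necessary.

## 6 Conclusion

A vanishing eigengap does not by itself prevent transfer. Unresolved eigenvectors have a stable, explicit token law. That law changes when the graph size crosses a critical value or when the edge-variance kernel changes, and both are properties of the data.

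**Limitations.** Our exponents are too small to give useful numbers at practical sizes. We treat adjacency eigenvectors, and edge probabilities of a single order of magnitude. We also need edge randomness, so the theorems do not cover the noiseless weighted graphs in the synthetic experiments of Zhu et al.

## Appendix A. The Dyson Equation

Let $E\in[E_+,K]$ and $\mu=\mu_E$. By (1), $\mu\ge1/E$ and $\kappa^2\langle\mu\rangle\le E$. Hence $1/\mu$ is piecewise Lipschitz with a bounded constant. For every $u$,
$$\langle\mu\rangle\ge\int_0^{\kappa/2}\frac{dt}{1/\mu(u)+Ct}.$$
It follows that $\mu\asymp1$ and that $\mu$ is piecewise Lipschitz.

The operator $F=F_E=\mu S\mu$ has kernel $\asymp1$. Its $L^2$-normalized Perron eigenfunction $f$ therefore satisfies $f\asymp1$, and Doeblin's bound gives $\|F|_{f^\perp}\|\le(1-c)\|F\|$. Put $\gamma(E)=1-\|F_E\|$.

Where the density is positive, the imaginary part of the Dyson equation shows that $\operatorname{Im}m/|m|$ is a positive fixed point of $|m|S|m|$. By continuity, $\gamma(E_+)=0$. This gives $\sigma^2=\mu_+f/\langle\mu_+f\rangle$, with $f$ taken at $E_+$.

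By the Stieltjes representation, $\mu_E$ is convex and decreasing in $E$, so $\gamma$ is increasing. On $f^\perp$, the inverse of $1-F$ is bounded in $L^2$. It is also bounded in $L^1$ and $L^\infty$, because it equals $1+F+F(1-F)^{-1}F$.

Suppose $g=\mu(1-w)$ solves the perturbed equation $1/g=E-Sg+e$. Subtracting (1) gives
$$(1-F)w+\frac{w^2}{1-w}=\mu e. \tag{3}$$
Let $t=\langle fw\rangle$, and suppose $\Delta=\|w\|_\infty$ is at most a small constant $c_1$. Projecting (3) on $f^\perp$ and on $f$ gives
$$w=tf+O(\|e\|_\infty+\Delta^2),\qquad\gamma t+\langle f^3\rangle t^2=\langle f\mu e\rangle+O(\Delta^3+\Delta\|e\|_\infty). \tag{4}$$
In particular,
$$\gamma\Delta\lesssim\|e\|_\infty+\Delta^2,\qquad\Delta^2\lesssim\gamma\Delta+\|e\|_\infty. \tag{5}$$

Apply this at $E_+$ with $g=\mu_{E_++y}$ and $e=y$. For small $y$, continuity and (5) give $\Delta\lesssim\sqrt y$. Since $w\ge0$, (4) then gives $w\asymp\sqrt y$ pointwise. Using monotonicity for larger $y$, we obtain
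$$\mu_+/\mu_E-1\ \asymp\ \gamma(E)\ \asymp\ \sqrt{E-E_+}\qquad(E_+\le E\le K). \tag{6}$$
By convexity, $\mu_E$ is also uniformly $\frac12$-Hölder in $E$. We set $\gamma(E)=0$ for $0<E<E_+$.

## Appendix B. A Local Law with a Smooth Mean

### B.1 Setup and tools

We use the scales
$$h=d^{-0.6},\qquad\omega=d^{-0.06},\qquad\eta=d^{0.8}/n,\qquad\ell=d^{0.79},\qquad\delta=\ell/n,$$
and the energy range $\mathcal E=\{E:E_+-\omega\le|E|\le K\}$.

We write $X\prec Y$ for $|X|\le C(k\log n)^{C'}Y$, with $C'$ absolute. Unless stated otherwise, random bounds hold *with overwhelming probability*, meaning at least $1-n^{-D}$ for any fixed $D$, at the cost of changing $C$. They extend to all energies by a union bound over a polynomially fine grid. We choose $c_0$ so that all factors hidden by $\prec$ are at most $d^{0.0001}$.

By Chernoff's bound, each cell $I$ contains $n|I|(1+O_\prec(d^{-0.2}))$ nodes. In Appendices B, C.1 and C.2 we condition on latent positions with this property. Node averages of bounded piecewise Lipschitz functions then equal their integrals up to $O_\prec(d^{-0.2})$.

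Write $A/\sqrt d=H+P^W$, where $P^W_{ij}=\sqrt d\,W(u_i,u_j)/n$. All entries of $H$ are at most $d^{-1/2}$ in modulus. The diagonal is deterministic. The entries above it are independent and centered, with variance $S(u_i,u_j)/n$.

Call a deterministic symmetric matrix $P$ *admissible* if
$$|Pe_i|\lesssim\sqrt{d/n},\qquad|P(e_i-e_j)|\lesssim h\sqrt{d/n}\quad\text{for }i,j\text{ in the same cell}.$$
The matrices $\pm P^W$ are admissible. For admissible $P$, $E\in\mathcal E$ and $|y|\le\sqrt n$,
$$\|P(1-\Pi)\|\lesssim d^{-0.1},\quad\text{and }\mu_EPy\text{ varies by }O(d^{-0.1})\text{ within each cell}. \tag{7}$$

We use five published inequalities.

- **(T1)** Let the $b_j$ be independent and centered, with $|b_j|\le d^{-1/2}$ and $\mathbb Eb_j^2\le1/n$. For deterministic $x$ and $X$ (Erdős et al., 2013, Lemma 3.8),
$$b^\top x\prec\frac{|x|}{\sqrt n}+\frac{|x|_\infty}{\sqrt d},\qquad b^\top Xb-\mathbb E\,b^\top Xb\prec\frac{\|X\|_{\rm HS}}n+\frac{\max|X_{ij}|}{\sqrt d}.$$
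- **(T2)** Independent centered matrices $X_j$, with dimensions at most $n$ and norms at most $R$, satisfy $\|\sum X_j\|\prec R+\|\sum\mathbb EX_jX_j^\top\|^{1/2}+\|\sum\mathbb EX_j^\top X_j\|^{1/2}$ (Tropp, 2012).
- **(T3)** Let $X$ be symmetric with zero diagonal, and let $J$ contain each index independently with probability $\delta$. Then $\|X_{JJ}\|\prec\max|X_{ij}|+\sqrt\delta\max_j|Xe_j|+\delta\|X\|$ (Tropp, 2008).
- **(T4)** Let $\xi_1,\dots,\xi_N$ be independent centered vectors in a Hilbert space, with $\mathbb Ee^{|\xi_i|/R}\le2$. Then $|\sum\xi_i|\le CR(\sqrt{Nx}+x)$ with probability at least $1-2e^{-x}$ (Pinelis and Sakhanenko, 1986).
- **(T5)** With overwhelming probability, $\|H\|\le C$ for an absolute constant $C$ (Bandeira and van Handel, 2016).

### B.2 The local law

**Lemma B.1.** Let $P$ be admissible. Let $M$ be the principal submatrix of $H+P$ on a fixed index set that omits at most a fraction $2\delta$ of each cell. With overwhelming probability, for all $E\in\mathcal E$ the resolvent $G=(M-E-i\eta)^{-1}$ satisfies
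$$|G_{ii}+\mu_E(u_i)|\lesssim\sqrt\omega,\qquad G_{ij}\prec d^{-0.1}\quad(i\ne j).$$
Moreover, $M$ has at least $cn\omega^{3/2}$ eigenvalues in $[E_+-\omega,E_+]$.

*Proof.* Replacing $M$ by $-M$ handles negative $E$. Move $z$ from $K+i$ down to $K+i\eta$, and then left to $E_+-\omega+i\eta$. Let $G=(M-z)^{-1}$, and let a superscript $(i)$ denote deletion of node $i$ from $M$. Put $C_1=1+\|\mu_+\|_\infty$. The bootstrap hypothesis is that all entries of $G$ and of every $G^{(i)}$ are at most $2C_1$ in modulus. It holds at $K+i$. By the Ward identity $|Ge_j|^2=\operatorname{Im}G_{jj}/\operatorname{Im}z$, it bounds all column norms by $C\eta^{-1/2}$.

**Step 1: the mean is negligible.** Write the off-diagonal part of column $i$ of $M$ as $b+q$, where $b$ comes from $H$ and $q$ from $P$. Let $x$ be the uniform probability vector on the other nodes of the cell of $i$. Then $|x|\lesssim d^{0.3}/\sqrt n$ and $|x|_\infty\lesssim d^{-0.4}$. By admissibility and (T5), the vector
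$$r=q-(M^{(i)}-z)x=(q-P^{(i)}x)-(H^{(i)}-z)x$$
has $|r|\lesssim d^{0.3}/\sqrt n$. Since $G^{(i)}q=x+G^{(i)}r$, we get
$$|G^{(i)}q|_\infty\lesssim d^{-0.1},\qquad|G^{(i)}q|\lesssim\sqrt{n/d},$$
$$q^\top G^{(i)}q=q^\top x+x^\top r+r^\top G^{(i)}r=O(d^{-0.2}).$$
Also $|P_{ii}|\le|P(e_i-x)|+|Pe_i||x|\lesssim d^{-0.2}$.

**Step 2: the perturbed equation.** Put $\zeta=G^{(i)}(b+q)$. The Schur identities are
$$-1/G_{ii}=z-M_{ii}+(b+q)^\top\zeta,\qquad G_{ij}=-G_{ii}\zeta_j,\qquad G_{jl}=G^{(i)}_{jl}+G_{ii}\zeta_j\zeta_l.$$
The bounds of Step 1 use only $M^{(i)}$, which is independent of $b$. So (T1) gives $|\zeta|_\infty\prec d^{-0.1}$, which proves the off-diagonal bound. It also gives
$$-1/G_{ii}=z+\tfrac1n\textstyle\sum_jS(u_i,u_j)G_{jj}+O_\prec(d^{-0.2}).$$
Define $g$ by $1/g(u)=z+\frac1n\sum_jS(u,u_j)G_{jj}$. The right side is piecewise Lipschitz, and its modulus at each node is at least $1/(2C_1)-o(1)$. Thus $g$ is piecewise Lipschitz with $|g|\le3C_1$, and
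$$G_{ii}=-g(u_i)+O_\prec(d^{-0.2}),\qquad1/g=z-Sg+O_\prec(d^{-0.2}).$$

**Step 3: continuity.** On the vertical segment, the last equation gives $|g|\le1/4$ because $K$ is large. This strictly improves the hypothesis, which therefore persists. At the corner, $g-\mu_K=g\mu_K\,S(g-\mu_K)+O_\prec(d^{-0.2})$, so $g-\mu_K\prec d^{-0.2}$.

On the horizontal segment, apply (5) at $\max(E,E_+)$, with $\|e\|_\infty\le2\omega$. Along it $\gamma$ is nonincreasing and $\Delta$ is continuous. While $\gamma\ge C'\sqrt\omega$, with $C'$ large, the first inequality excludes $\Delta=\sqrt\omega$. Afterwards, the second gives $\Delta\lesssim\sqrt\omega$. So both $\Delta\le c_1$ and the bootstrap hypothesis persist, and the diagonal bound follows.

**Step 4: counting.** Let $E=E_+-y$ with $y\in[\omega/3,2\omega/3]$. By (4), $\langle f^3\rangle t^2=-y\langle f\mu_+\rangle+o(\omega)$. Hence $|\operatorname{Im}t|\gtrsim\sqrt\omega$, and so $\operatorname{Im}G_{ii}\gtrsim\sqrt\omega$. The integral of $\operatorname{Im}\operatorname{tr}G$ over these $y$ is at least $cn\omega^{3/2}$. An eigenvalue in $[E_+-\omega,E_+]$ contributes at most $\pi$. Any other eigenvalue contributes $O(\eta/\omega)=o(\omega^{3/2})$. ∎

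## Appendix C. Main Proofs

### C.1 Proof of Theorem 4.1

The claim for $|E_a|>K$ follows from $E_a(v_a-s_a)=(1-\Pi)(H+P^W)v_a$, (7) and (T5). The rest is part (a) of the following proposition.

**Proposition C.1.** Let $P$ be admissible and $M=H+P$. With overwhelming probability, all eigenvectors $v_1,\dots,v_k$ of $M$ with $|v_a|^2=n$ and $E_a\in\mathcal E$ satisfy the following.

(a) The left side of (2) is $\prec d^{-0.005}$.

(b) With the first error measured in $L^2$,
$$\mathcal S[v_av_b]=\mathcal S[s_as_b]+S\Gamma_{ab}+O_\prec(d^{-0.01}),\qquad\frac{v_a^\top v_b}n=\frac{s_a^\top s_b}n+\langle\Gamma_{ab}\rangle+O_\prec(d^{-0.01}).$$

(c) There are vectors $s_a^*$ with $|s_a^*-s_a|+|s_a^*-\mu_{E_a}Ps_a^*|\prec d^{-0.01}\sqrt n$.

*Proof.* **Step 1: delete a random set.** Let $J$ contain each node with probability $\delta$, independently of the other nodes and of the graph. With overwhelming probability, $J$ contains a fraction between $\delta/2$ and $2\delta$ of each cell. A prime denotes restriction to $J^c$, and $G'$ is the resolvent of $M'$.

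Lemma B.1 applies to both $M$ and $M'$. Apply (T3) to the real and imaginary off-diagonal parts of $G$. With the Ward identity, this gives
$$\|G_{JJ}+\mu_E\|\prec\sqrt\omega+(\delta\sqrt\omega/\eta)^{1/2}+\delta/\eta\prec d^{-0.01}. \tag{8}$$

Define
$$T=\eta\operatorname{Im}G'=\eta^2\big((M'-E)^2+\eta^2\big)^{-1}.$$
Then $0\preceq T\preceq1$. Since $\mu_E$ is real, $T_{jj}\lesssim\eta\sqrt\omega=d^{0.77}/n$. Split $T=T_1+T_2$, where $T_1$ keeps the eigenvalues that are at least $d^{-0.01}$. We make this split at the grid energy nearest to $E$, which adds a negligible error.

The rank of $T_1$ is $O(d^{0.78})$, which is much smaller than $\ell$. Every $x$ in $\mathcal X_E=\{T_1y:|y|\le\sqrt n\}$ satisfies $|x|\le\sqrt n$ and $|x|_\infty\lesssim d^{0.4}$.

**Step 2: uniform estimates for the deleted rows.** Condition on $J$ and $M'$. The block $B=H_{J,J^c}$ still has independent centered entries. Write $b_i^\top$ for its rows. For deterministic $R$ and symmetric $X$, applying (T2) to the entries of $B$ gives
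$$\|RBX\|\prec\frac{\|R\|\|X\|_{\rm HS}+\|R\|_{\rm HS}\|X\|}{\sqrt n}+\frac{\|R\|\max_j|Xe_j|}{\sqrt d}.$$
Let $\Pi_J$ be cell averaging in $\mathbb R^J$. Its rank is $O(d^{0.6})$. We obtain
$$\|BT_2\|+\|\Pi_J\mu_EBT_1\|+\max_i|T_1b_i|\prec d^{-0.01}\sqrt\delta. \tag{9}$$

For $x_a\in\mathcal X_{E_a}$, let $Y_i=\big(\mu_{E_a}(u_i)\,b_i^\top x_a\big)_{a\le k}$. For fixed $x_a$, its covariance is $\Gamma^x(u_i)$, where $\Gamma^x_{ab}=\mu_{E_a}\mu_{E_b}\mathcal S[x_ax_b]$. Let $\chi$ be either $1$ or $S(u,\cdot)$. We claim that
$$\frac1\ell\sum_{i\in J}\Big[\psi_i(s(i)+Y_i)-\mathbb E_Z\psi_i\big(s(i)+\Gamma^x(u_i)^{1/2}Z\big)\Big]\prec d^{-0.005}, \tag{10}$$
$$\frac1\ell\sum_{i\in J}\chi(u_i)\big[Y_{ia}Y_{ib}-\Gamma^x_{ab}(u_i)\big]\prec d^{-0.01}. \tag{11}$$
These hold simultaneously for all energies, all $x_a\in\mathcal X_{E_a}$, all $u$, and all cellwise constant $s$ with entries bounded by $\sqrt n$.

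For (10), first fix the parameters. Each $Y_i$ is a sum of independent centered vectors of length $O(\sqrt k\,d^{-0.1})$, with total variance $O(k)$. Smooth $\psi_i$ by a Gaussian of scale $\tau$. This changes it by at most $\tau\sqrt k$ and bounds its third derivatives by $C\tau^{-2}$. Lindeberg replacement with $\tau=d^{-1/30}$ shows that each summand of (10) has mean $\prec d^{-1/30}$.

By Bernstein's inequality, the centered summands satisfy the hypothesis of (T4) with $R=O(k)$. A polynomially fine net of the parameters has logarithmic size $\prec d^{0.78}$. So (T4) gives the uniform deviation $\prec(d^{0.78}/\ell)^{1/2}=d^{-0.005}$.

For (11), apply (T2) to the centered versions of the matrices
$$(\chi\mu_{E_a}\mu_{E_b})(u_i)\;T_1(E_a)\,b_ib_i^\top\,T_1(E_b).$$
Truncate each on the event that its own row satisfies the last bound in (9). This changes the means negligibly. The norms are then $\prec d^{-0.02}\delta$. Since $\|\sum_i\mathbb Eb_ib_i^\top\|\le2\delta$, both variance sums are $\prec d^{-0.02}\delta^2$. The deviation is thus $\prec d^{-0.01}\delta$ in operator norm. Testing against two vectors of length at most $\sqrt n$ gives (11).

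**Step 3: choose one good $J$.** With overwhelming probability, the graph is such that the estimates of Steps 1 and 2 hold with probability at least $1/2$ over $J$. Fix such a graph and any eigenvectors $v_a$. They do not depend on $J$. For fixed vectors $\xi_i$ in a Hilbert space,
$$\mathbb E_J\Big|\frac1\ell\sum_{i\in J}\xi_i-\frac1n\sum_i\xi_i\Big|^2\le\frac1{n\ell}\sum_i|\xi_i|^2.$$
Apply this to the summands of (2), and to
$$\xi_i=\chi(u_i)\big[(v_a-s_a)(i)\,(v_b-s_b)(i)-\Gamma_{ab}(u_i)\big],$$
viewed as elements of $L^2(du)$. By the spectral theorem, $|v_a|_\infty^2\le n\eta\max_i\operatorname{Im}G_{ii}\lesssim d^{0.77}$. So in each case the root mean square sampling error is $\prec d^{-0.01}$.

For $v=v_a$ and $s=s_a$, we also have
$$\mathbb E_J|v_J|^2=\ell,\qquad\mathbb E_J\sum_{\text{cells }I}\Big(\sum_{i\in J,\,u_i\in I}(v-s)(i)\Big)^2\le\ell.$$
There are $O(k^2)$ of these estimates. By Markov's inequality they hold together, up to factors polynomial in $k$, with probability at least $3/4$. Fix a $J$ that satisfies them as well as Steps 1 and 2. Then
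$$|v_J|^2\prec\ell,\qquad|\Pi_J(v-s)_J|^2\prec1/h=d^{0.6}. \tag{12}$$

**Step 4: the cavity identity.** Drop the index $a$, and write $Q=M_{J,J^c}$. Splitting $(M-E-i\eta)v=-i\eta v$ into blocks gives
$$v'=y_0-G'Q^\top v_J,\qquad G_{JJ}^{-1}v_J=-Qy_0-i\eta v_J,\qquad\text{where }y_0=-i\eta G'v'.$$
Block inversion gives $G'Q^\top=-G_{J^cJ}G_{JJ}^{-1}$. By (8), $\|G_{JJ}^{-1}\|\lesssim1$ and
$$\|G_{J^cJ}\|^2\le\|\operatorname{Im}G_{JJ}\|/\eta\prec d^{-0.01}/\eta.$$
Hence $|y_0-v'|^2\prec d^{-0.01}\ell/\eta=d^{-0.02}n$.

Put $y=\operatorname{Re}y_0=Tv'$ and $x=T_1v'\in\mathcal X_E$, both extended by zero on $J$. Then
$$|y-v|+|x-v|\prec d^{-0.01}\sqrt n. \tag{13}$$
Write $\approx$ for equality up to a vector of length $\prec d^{-0.01}\sqrt\ell$. Use (8) in the second block identity, take real parts, and use (9) to replace $By$ by $Bx$. This yields
$$v_J\approx\mu_EBx+(\mu_EPy)_J. \tag{14}$$
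Apply $1-\Pi_J$. The last term becomes negligible by (7). The first term on the right changes negligibly by (9). The left side becomes $\approx(v-s)_J$ by (12). Therefore
$$(v-s)_J\approx\mu_EBx. \tag{15}$$

**Step 5: conclusions.** The vectors $x_a$ and $s_a$ depend on $B$, but (10) and (11) are uniform and so apply to them. By (13), $\|\Gamma^x(u)-\Gamma(u)\|\prec d^{-0.01}$ for all $u$. The square roots therefore differ by $\prec d^{-0.005}$. Now (15), (10) and Step 3 give (a).

Likewise, (15), (11) and Step 3 give
$$\frac1n\sum_i\chi(u_i)(v_a-s_a)(i)(v_b-s_b)(i)=\langle\chi\Gamma_{ab}\rangle+O_\prec(d^{-0.01}).$$
The cross terms between $s_a$ and $v_b-s_b$ are $O(h)$, because $\chi$ varies by $O(h)$ on each cell. This proves (b).

Finally, (14) and (15) give $(s-\mu_EPy)_J\approx0$. By (7) this vector is nearly constant on cells, and $J$ meets every cell proportionally. So $|s-\mu_EPy|\prec d^{-0.01}\sqrt n$. By (7) and (13), $s^*=\Pi y$ satisfies (c). ∎

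### C.2 Proof of Theorem 4.2

Put $\beta=d^{-0.009}$. It dominates the errors in Proposition C.1(b,c).

**Step 1: the eigenvalue determines the signal strength.** Let $v$ be an eigenvector of $H+P$ with eigenvalue $E\in[E_+-\omega,K]$. Proposition C.1(b) gives
$$(1-F_E)\big(\mu_E\mathcal S[v^2]\big)=\mu_E\mathcal S[s^2]+O(\beta).$$
Pair this with $f$. Since $\mathcal S[v^2]\asymp1$ and $\mathcal S[s^2]\asymp|s|^2/n$,
$$c\gamma(E)-C\beta\le|s|^2/n\le C\gamma(E)+C\beta. \tag{16}$$

Let $N=\mu_+^{1/2}P\mu_+^{1/2}$, and suppose $\gamma=\gamma(E)\ge\sqrt\beta$. The vector $\xi=\mu_+^{-1/2}s^*$ has $|\xi|^2\gtrsim\gamma n$. By Proposition C.1(c),
$$|(\mu_+/\mu_E-N)\xi|\lesssim\beta\sqrt n=o(\gamma)|\xi|.$$
Together with (6), this implies
$$\lambda_{\max}(N)\ge1+c\gamma,\qquad\operatorname{dist}(1,\operatorname{spec}N)\le C\gamma. \tag{17}$$

**Step 2: the weighted mean.** Now let $N=\mu_+^{1/2}P^W\mu_+^{1/2}$, and let $\nu_a$ be the positive part of its $a$-th largest eigenvalue. Replacing the kernel $\mu_+^{1/2}W\mu_+^{1/2}$ by its cell averages changes both that operator and $N/\sqrt d$ by $O(h)$. The two step versions differ only in their cell weights, whose ratios are $1+O_\prec(d^{-0.2})$. The min–max principle gives
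$$\nu_a=(1+O_\prec(d^{-0.2}))\sqrt{n/n_a^*}+O(d^{-0.1}). \tag{18}$$

We may multiply the eigenvalues of $N$ by bounded factors without losing admissibility. Indeed, the new mean matrix is symmetric and equals a bounded matrix times $P^W$.

**Step 3: upper bound on $E_a$.** Suppose $\nu_a\le2$. Delete the positive eigenvalues among the first $a-1$ of $N$, and call the corresponding mean $\tilde P$. Interlacing gives $E_a\le\lambda_{\max}(H+\tilde P)\le K$. Apply the first part of (17) to the top eigenvector of $H+\tilde P$. With (6), this gives
$$\sqrt{(E_a-E_+)_+}\lesssim(\nu_a-1)_++\sqrt\beta. \tag{19}$$

**Step 4: lower bound on $E_a$.** By Lemma B.1, $E_k\ge E_+-\omega$. Suppose further that $\epsilon=\min(\nu_a-1,1)\ge C\sqrt\beta$, with $C$ large. Form $N_t$ by replacing the first $a$ eigenvalues of $N$ by $t$ and its other positive eigenvalues by $0$. Let $P_t$ be the corresponding mean.

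For $t\ge1+\epsilon$, we have $\operatorname{dist}(1,\operatorname{spec}N_t)\ge\epsilon$. By (17) and (6), for a small constant $c'$ the matrix $H+P_t$ has no eigenvalue in $E_++[c'\epsilon^2,2c'\epsilon^2]$. This holds simultaneously on a grid of bounded $t$ with spacing $1/n$.

When $t$ is a large constant, the $a$-th eigenvalue of $H+P_t$ exceeds $E_++1$. It moves by $O(1/n)$ between grid points, so it cannot cross the excluded interval as $t$ decreases to $1+\epsilon$. Since $P^W\succeq P_{1+\epsilon}$,
$$E_a\ge E_++2c'\epsilon^2. \tag{20}$$
Part (a) follows from (6), (16) and (18)–(20). In the remaining case $E_a>K$, we have $\nu_a>2$, and $|s_a|^2\ge n/2$ by Theorem 4.1.

**Step 5: pure waves.** Suppose $n\le n_{r+1}^*$ and $r<a,b\le k$. By (18) and (19), $E_a\le E_++O(\beta)$. So $|s_a|^2/n$ and $\|\mu_{E_a}-\mu_+\|_\infty$ are $O(\sqrt\beta)$. Proposition C.1(b) becomes
$$(1-F_{E_+})(\Gamma_{ab}/\mu_+)=O_{L^2}(\sqrt\beta),\qquad\langle\Gamma_{ab}\rangle=\mathbf 1_{a=b}+O(\sqrt\beta).$$
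By the spectral gap of $F_{E_+}$,
$$\Gamma_{ab}=\mathbf 1_{a=b}\,\sigma^2+O_{L^2}(\sqrt\beta).$$
The same bound holds in mean square over the nodes, since both sides are piecewise Lipschitz. Also $\|\Gamma^{1/2}-\sigma I\|_{\rm HS}\le\|\Gamma-\sigma^2I\|_{\rm HS}/\sigma$. Replacing $s(i)+\Gamma(u_i)^{1/2}Z$ by $\sigma(u_i)Z$ in Proposition C.1(a) therefore costs $O(k\beta^{1/4})=o(d^{-1/500})$. ∎

### C.3 Proof of Lemma 4.3

Relabel so that $\pi$ is the identity, and write $\epsilon=\varepsilon_{\rm var}$. Let $(S,E,\mu,F,f)$ and $(S',E',\mu',F',f')$ be the edge data of the two domains. Equation (3) holds with
$$w=1-\mu'/\mu,\qquad e=E'-E+(S-S')\mu',\qquad1-w\asymp1.$$
Pairing it with $f$ gives
$$\langle fw^2/(1-w)\rangle=(E'-E)\langle f\mu\rangle+O(\epsilon).$$
The left side is nonnegative. Exchanging the domains, we get $|E'-E|\lesssim\epsilon$, and then $\|w\|_2^2\lesssim\epsilon$. Inverting $1-F$ on $f^\perp$ gives $w=tf+O_{L^1}(\epsilon)$. Next,
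$$1\ge\langle f\,F'f\rangle=1-2\langle f^2w\rangle+O(\epsilon),$$
so $t\ge-C\epsilon$. Thus $\|(\mu'-\mu)_+\|_1\lesssim\epsilon$, and by symmetry $\|w\|_1\lesssim\epsilon$.

Rewriting (3) as $w/(1-w)=Fw+\mu e$ now gives $\|w\|_2\lesssim\epsilon$. Hence $\|F-F'\|\lesssim\epsilon$, and the uniform Perron gap gives $\|f-f'\|_2\lesssim\epsilon$. The bound on the profiles follows because $\sigma^2=\mu f/\langle\mu f\rangle\asymp1$.

The first bound on $\varepsilon_{\rm var}$ follows from $|S_j-W_j|\le p_j$. For the second, each graphon is within $O(1/q)$ in $L^2$ of a step kernel of rank $O(q)$. Bounding the first $O(q)$ singular values of the difference by $\varepsilon_{\rm gra}$ gives
$$\|W_1^\pi-W_2\|_{L^2}^2\lesssim q\,\varepsilon_{\rm gra}^2+q^{-2}.$$
Take $q\asymp\varepsilon_{\rm gra}^{-2/3}$ and use $|S_1^\pi-S_2|\le|W_1^\pi-W_2|+|p_1-p_2|$. ∎

### C.4 Proof of Theorem 4.4

Normalize $\mathrm{Lip}(\psi)=1$, and consider one graph with sampling error $\varepsilon$. Let $I_i$ be the interval of length $1/n$ assigned to node $i$ in sorted order, and let $\phi=(\phi_1,\dots,\phi_r)$. By the Davis–Kahan theorem, the step function of the first $r$ aligned coordinates is within $C\sqrt r\,\varepsilon/g$ of $\phi$ in $L^2$.

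Apply Theorem 4.2(b) to the 1-Lipschitz maps
$$\psi_i(\xi)=n\int_{I_i}\psi(\phi(u),\xi)\,du,$$
which depend only on the latent positions. The cell counts show that replacing $\sigma(u_i)$ by $\sigma(u)$ on $I_i$ costs $O_\prec(d^{-0.2})$ on average. Therefore
$$\Big|\frac1n\sum_i\psi(t_i)-\int_0^1\mathbb E_Z\,\psi\big(\phi(u),\sigma(u)Z\big)\,du\Big|\lesssim\frac{\sqrt r\,\varepsilon}g+d^{-1/500}.$$

Compare the integrals for the two domains through $\pi$, using the same $Z$. Davis–Kahan bounds the contribution of $\phi$ by $C\sqrt r\,\varepsilon_{\rm gra}/g$. Lemma 4.3 bounds that of $\sigma$ by $C\sqrt k\,\varepsilon_{\rm var}$. Applying $\rho$ completes the proof. ∎

### C.5 Proof of Theorem 4.5

Steps 1 and 2 adapt the classical treatment of repeated eigenvalues (Anderson, 1963; Koltchinskii and Giné, 2000).

**Step 1: the limiting basis.** Let $\lambda>0$ be an eigenvalue of $W$ of multiplicity $q$. Let $\varphi:[0,1]\to\mathbb R^q$ list orthonormal eigenfunctions for it. They are bounded and piecewise Lipschitz. Put $\Sigma_n=\frac1n\sum_i\varphi(u_i)\varphi(u_i)^\top$. Then $\sqrt n(\Sigma_n-I)$ converges to a Gaussian matrix $\Xi$, jointly over finitely many $\lambda$.

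The support of $\Xi$ is the span of the matrices $\varphi(u)\varphi(u)^\top-I$, with $u$ interior to a piece. Choose such points $x_1,\dots,x_q$ with the $\varphi(x_j)$ linearly independent. For large $t$, the matrix $\sum_jt^j\varphi(x_j)\varphi(x_j)^\top$ has eigenvalues of the distinct orders $t,\dots,t^q$. So the discriminant is a nonzero polynomial on the support, and $\Xi$ almost surely has simple spectrum.

Let the rows of $O_\lambda$ be the eigenvectors of $\Xi$, in decreasing order of eigenvalue and with independent uniform signs. Define $(\tilde\phi_a)$ by concatenating the functions $O_\lambda\varphi$ in decreasing order of $\lambda$.

**Step 2: the first $r$ coordinates.** Let $\Phi$ have rows $\varphi(u_i)^\top/\sqrt n$. Since $p$ is fixed, a variance computation gives $(A/d-\lambda)\Phi=O_P(n^{-1/2})$. The Hoeffding decomposition gives
$$\Phi^\top(A/d)\Phi=\lambda I+2\lambda(\Sigma_n-I)+O_P(1/n).$$

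The operator sampling error tends to zero. So exactly $q$ eigenvalues of $A/d$ approach $\lambda$, and the others stay away from it. Let $\hat\Lambda$ and $V$ collect these eigenvalues and their unit eigenvectors, and put $O=V^\top\Phi$. Then $\Phi-VO=O_P(n^{-1/2})$ and $O^\top O\to I$. Moreover,
$$\sqrt n\,O^\top(\hat\Lambda-\lambda)O=\sqrt n\,\Phi^\top(A/d-\lambda)\Phi+o_P(1)\ \Rightarrow\ \lambda\Xi.$$
Since $\Xi$ has simple spectrum and the signs are uniform, $O\Rightarrow O_\lambda$. Also $V=\Phi O^\top+o_P(1)$.

**Step 3: the remaining coordinates.** If $r<k$, then $n^*_{r+1}=\infty$. Apply Theorem 4.2(b) to a countable convergence-determining family of bounded Lipschitz functions. The empirical measure of $(u_i,v_{r+1}(i),\dots,v_k(i))$ then converges weakly, in probability, to the law of $(u,\sigma(u)Z)$. The second moments converge too, because $|v_a|^2/n=1=\langle\sigma^2\rangle$. So the convergence holds in the 2-Wasserstein distance. This limit is deterministic, and combining it with Step 2 gives the stated joint limit.

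**Step 4: backbones.** Lipschitz set backbones are continuous in the 2-Wasserstein distance. For message passing, pass to a Skorokhod representation and optimally couple the empirical measure with its limit. On the coupling space, the token functions converge in $L^2$. The graph operator $A/d$ converges in norm to $W$, by (T5) and the almost-everywhere continuity of $W$. Proposition B.4 of Zhu et al. bounds the $L^2$ distance between the outputs by a constant times the sum of these two errors, for inputs of bounded norm. Hence the pooled outputs converge. ∎
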